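# Optimum Equilibria in Liquidity Events with Heterogeneous Convertible Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a startup is sold, each holder of a convertible instrument, such as a Simple Agreement for Future Equity (SAFE), chooses between recovering the principal and converting to shares. Van der Meyden modelled these choices as a game. He proved that if all contracts are of one SAFE variant, some pure Nash equilibrium is best for every investor among the pure equilibria. This paper admits mixed strategies, evaluated by expected payout. It shows that an optimum equilibrium exists in every game of his model in which each contract satisfies a bound on dilution, however the contracts differ from one another. It also determines exactly which sets of contract types guarantee an optimum equilibrium, a pure equilibrium, or a pure optimum. Polynomial time algorithms for the optimum are given for two classes of games, each containing all the uniform SAFE cases. Combinations of unamended Pre-Money and Post-Money SAFEs fall outside the model. For these, an optimum need not exist, and deciding whether there is a pure equilibrium is NP-complete.

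## 1 Introduction

A convertible instrument lets an investor pay a company now and receive shares later. If the company is sold while the instrument is outstanding, the holder may cash out, recovering the principal, or convert and take part of what remains after the cashouts. One holder's conversion leaves more money for the shareholders, but may also dilute them. The value of converting therefore depends on what the other holders do.

Some SAFEs promise the greater of the two amounts. Van der Meyden [vdM21] proposed to interpret this promise through an *optimum* Nash equilibrium, one that every investor weakly prefers to every other equilibrium. His analysis is confined to pure strategies. Under a bound on the dilution caused by each contract, called (A) below, he showed that an optimum exists provided that a pure equilibrium exists. The proviso can fail. He verified it, by separate arguments, in two extreme cases corresponding to Pre-Money and Post-Money SAFEs, and suggested that mixed strategies might lead to a unified treatment.

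We give such a treatment, for investors who maximize expected payout. Sections 2 and 3 set out the model, condition (A), and a pairwise condition (B). The results are as follows.

- Section 4 proves the main theorem: **every game satisfying (A) has an optimum Nash equilibrium**, possibly mixed. In fact, its equilibrium payout vectors are totally ordered. An example shows that the best pure equilibrium need not be optimum, and that the theorem does not extend to correlated equilibria.

- Section 5 shows that under (A) and (B) there is a pure equilibrium that is optimum among all equilibria, including mixed ones. For $n$ investors, it can be found in $O(n\log n)$ arithmetic operations. This contains both existence theorems of [vdM21]. The conditions are exact when they are imposed on the contract types, with the amounts invested and the sale value left free. Condition (A) characterizes the guarantee of an optimum, and (B) that of a pure equilibrium.

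- Section 6 computes an exact optimum in polynomial time when each contract belongs to one of the two extreme cases, in any combination. Here the optimum may require randomization.

- Section 7 considers Pre-Money and Post-Money SAFEs combined as they are written, which gives payouts outside the model. Even with a single Post-Money SAFE, there may be no optimum, and the existence of a pure equilibrium is NP-complete.

Related work and the remaining questions are discussed in Section 8.

## 2 The Game and Its Equilibria

We recall the model of [vdM21]. There is a set $I$ of $n$ investors, a value $V>0$ to distribute, and a constant $\beta>0$. Investor $i$ has a principal $p_i>0$ and parameters $\gamma_i>0$ and $\alpha_i\ge0$. For $C\subseteq I$, write
$$p(C)=\sum_{i\in C}p_i,\qquad f(C)=\beta+\sum_{i\in C}\alpha_i .$$
We identify a pure strategy profile with the set $C$ of investors who *convert*. With $K=I\setminus C$ and $z^+=\max(z,0)$, the payouts are
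$$U_i(C)=\begin{cases}p_i\min\bigl(1,V/p(K)\bigr)&i\in K,\\[4pt] \dfrac{p_i}{\gamma_if(C)}\,(V-p(K))^+&i\in C.\end{cases}$$
A *Liquidity Event game* is a game of this form in which the converters never own the whole company:
$$\sum_{i\in C}p_i/\gamma_i<f(C)\quad\text{for all }C\subseteq I.\tag{1}$$
In statements about algorithms, the parameters are rationals written in binary.

A mixed profile is a vector $x\in[0,1]^I$. Investor $i$ converts with probability $x_i$, independently of the others. We write $X$ for the random set of converters and $u_i(x)=\mathbb E\,U_i(X)$. An *equilibrium* means a Nash equilibrium, pure or mixed. Every finite game has one [Nas51].

Write $x\preceq y$ if $u_i(x)\le u_i(y)$ for all $i$. An equilibrium $y$ is *optimum* if $x\preceq y$ for all equilibria $x$. A pure equilibrium $y$ is a *best pure equilibrium* if this holds for all pure equilibria $x$. The latter is the notion used in [vdM21].

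Let $W=V-p(I)$. The interesting case is $W>0$, which we assume for the rest of this section. Define the *price*
$$g(C)=\frac{W+p(C)}{f(C)} .$$
Cashing out then pays $p_i$, and a member $i$ of $C$ receives $p_ig(C)/\gamma_i$. To compare the price with a number $t\ge0$, we use
$$h_t(C)=f(C)\bigl(g(C)-t\bigr)=W-\beta t+\sum_{k\in C}(p_k-t\alpha_k).\tag{2}$$
This is strictly decreasing in $t$. Put $r_k=p_k/\alpha_k$, with $r_k=\infty$ if $\alpha_k=0$. The term that $k$ contributes to (2) has the sign of $r_k-t$. Thus $k$ wants a price of at least $\gamma_k$, and by converting moves the price towards $r_k$.

For a mixed profile, let $G(x)=\mathbb E\,g(X)$ and $G_i(x)=\mathbb E\,g(X\cup\{i\})$. Then $x$ is an equilibrium exactly when, for every $i$,
$$x_i>0\ \Rightarrow\ G_i(x)\ge\gamma_i,\qquad x_i<1\ \Rightarrow\ G_i(x)\le\gamma_i .\tag{3}$$
In an equilibrium, an investor with $x_i<1$ has expected payout exactly $p_i$.

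## 3 Contract Types

Call $(\gamma_i,r_i)$ the *type* of contract $i$. The type and the principal determine $\alpha_i=p_i/r_i$. We use two conditions on types.

> **(A)** $\gamma_i\le r_i$, equivalently $\gamma_i\alpha_i\le p_i$, for every $i$.
>
> **(B)** There are no $i,j$ with $\max(\gamma_j,r_j)<\gamma_i<r_i$ or with $r_i<\gamma_i<\min(\gamma_j,r_j)$.

Condition (A) is inequality (3) of [vdM21]. When it holds, (B) is equivalent to
$$\gamma_i<r_i\ \Longrightarrow\ \gamma_i\le r_j\ \text{ for all }j.\tag{4}$$

As shown in [vdM21, Section 3], Post-Money SAFEs with a cap give $r_i=\infty$ for all $i$. The other SAFE variants with a conversion option give $r_i=\gamma_i$ for all $i$. Both cases satisfy (A) and (B).

The intermediate types also have a contractual reading. Suppose there are $s$ common shares, and contract $k$, with cap $c_k$, converts to $s_k=(p_k/c_k)S$ shares. Suppose all contracts use the same capitalization
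$$S=s+\sum_{k\in C}\lambda_ks_k,\qquad 0\le\lambda_k\le1 .$$
After conversion there are $S\bigl(1+\sum_{k\in C}(1-\lambda_k)p_k/c_k\bigr)$ shares in total. This gives the model with $\beta=1$, $\gamma_k=c_k$ and $r_k=c_k/(1-\lambda_k)$. Condition (A) holds, and (1) says that $\sum_{k\in I}\lambda_kp_k/c_k<1$.

The capped Pre-Money and Post-Money cases are the two vertices $\lambda=(0,\dots,0)$ and $\lambda=(1,\dots,1)$ of the cube $[0,1]^I$. Our main theorem covers the whole cube.

## 4 Optimum Equilibria in the General Game

We begin with low sale values. The following extends [vdM21, Theorem 1] to mixed strategies.

**Theorem 1.** *In a Liquidity Event game with $W\le0$, the unique equilibrium is for everyone to cash out.*

*Proof.* Let $\Delta(C)=\sum_{i\in C}\bigl(U_i(C)-U_i(C\setminus\{i\})\bigr)$. We claim that $\Delta(C)<0$ for nonempty $C$. Put $K=I\setminus C$ and $N=V-p(K)$, so that $N\le p(C)$.

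If $N\le0$, each member of $C$ receives nothing, and would receive a positive amount by cashing out. If $N>0$, then $\sum_{i\in C}U_i(C)<N$ by (1), while for $i\in C$,
$$U_i(C\setminus\{i\})=p_i\min\Bigl(1,\frac{p(K)+N}{p(K)+p_i}\Bigr)\ge\min(p_i,N).$$
These lower bounds sum to at least $\min(p(C),N)=N$. This proves the claim.

Taking $C$ to be a singleton shows that $\emptyset$ is an equilibrium. In any equilibrium, nobody gains by always cashing out. Summing these inequalities gives $\mathbb E\,\Delta(X)\ge0$, so $X=\emptyset$ with probability one. ∎

For $W>0$, pure equilibria are compared in [vdM21] through their prices. That argument rests on an implication that follows from (2) and (A): if $g(C)>\gamma_i$, then $g(C\cup\{i\})>\gamma_i$.

This implication cannot simply be averaged. When $i$ converts, the difference $g(C)-\gamma_i$ is damped by the factor $f(C)/(f(C)+\alpha_i)$, which depends on $C$. Favourable outcomes might be damped more than unfavourable ones. The next lemma rules out a resulting change of sign in the situation we need.

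**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be independent $\{0,1\}$-valued random variables, and let*
$$Y=y+\sum_k d_k\xi_k,\qquad F=b+\sum_k a_k\xi_k,$$
*where $y\in\mathbb R$, $b>0$ and all $d_k,a_k\ge0$. If $\mathbb E[Y/F]>0$, then $\mathbb E[Y/(F+a)]>0$ for every $a\ge0$.*

*Proof.* Let $q_k=\Pr(\xi_k=1)$ and $L(s)=\mathbb E\,e^{-sF}>0$. By independence, $\mathbb E[Ye^{-sF}]=L(s)M(s)$, where
$$M(s)=y+\sum_k\frac{d_kq_k}{q_k+(1-q_k)e^{sa_k}} .$$
The function $M$ is continuous and nonincreasing. From $1/z=\int_0^\infty e^{-sz}\,ds$ we obtain
$$J(a):=\mathbb E\frac{Y}{F+a}=\int_0^\infty e^{-as}L(s)M(s)\,ds .$$
Since $J(0)>0$, the function $M$ is positive somewhere on $[0,\infty)$. If it is nowhere negative there, then $J(a)>0$. Otherwise it has a zero $s_0>0$. Monotonicity gives $(e^{-as}-e^{-as_0})M(s)\ge0$ for all $s\ge0$, and hence $J(a)\ge e^{-as_0}J(0)>0$. ∎

The hypothesis $d_k\ge0$ will not be available for every investor. It is enough to have it for one suitably chosen investor.

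**Theorem 2.** *In a Liquidity Event game satisfying (A), any two equilibria are comparable under $\preceq$, and an optimum equilibrium exists. If $W>0$, then every equilibrium $x$ satisfies*
$$u_i(x)=\max\Bigl(p_i,\ \frac{p_i}{\gamma_i}\,G(x)\Bigr)\quad\text{for all }i\in I,\tag{5}$$
*and $x_i=1$ whenever $\gamma_i<G(x)$.*

*Proof.* By Theorem 1 we may assume $W>0$. Let $x$ be an equilibrium and let $R=\{k:x_k=1\}$. We first show that
$$G(x)\le\gamma_k\quad\text{for all }k\notin R.\tag{6}$$

Suppose $R\ne I$. Choose $i\notin R$ with $\gamma_i$ least, and put $t=\gamma_i$. Let $X'=X\setminus\{i\}$, and let $\xi_k$ indicate the event $k\in X$. Set
$$Y=h_t(X')=h_t(R)+\sum_{k\notin R\cup\{i\}}(p_k-t\alpha_k)\xi_k,$$
$$F=f(X')=f(R)+\sum_{k\notin R\cup\{i\}}\alpha_k\xi_k .$$
For every $k\notin R$, including $i$, the choice of $i$ and (A) give $p_k-t\alpha_k\ge p_k-\gamma_k\alpha_k\ge0$. So $Y$ and $F$ have the form required by Lemma 1. Since $x_i<1$, condition (3) gives
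$$0\ \ge\ G_i(x)-t\ =\ \mathbb E\frac{Y+p_i-t\alpha_i}{F+\alpha_i}\ \ge\ \mathbb E\frac{Y}{F+\alpha_i}.$$
By Lemma 1, $\mathbb E[Y/F]\le0$, that is, $\mathbb E\,g(X')\le t$. Therefore
$$G(x)=x_iG_i(x)+(1-x_i)\,\mathbb E\,g(X')\le t,$$
which proves (6), and with it the last assertion of the theorem.

If $k\notin R$, then $u_k(x)=p_k$, and (5) follows from (6). If $k\in R$, then $u_k(x)=p_kG(x)/\gamma_k$ and $G(x)=G_k(x)\ge\gamma_k$, so (5) holds again.

By (5), $G(x)\le G(y)$ implies $x\preceq y$ for equilibria $x$ and $y$. The set of equilibria is nonempty by Nash's theorem, and is a closed subset of $[0,1]^I$. The polynomial $G$ attains a maximum on it, and any maximizer is optimum. ∎

Formula (5) has the form of the contractual promise. In expectation, each investor receives the greater of the principal and a conversion amount, computed at one price common to all investors.

The next example shows that randomization can matter even when a pure equilibrium exists. It also shows that independence is essential.

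**Example 1.** Take three investors with $\beta=1$, $V=20$ and
$$p=(2,12,4),\qquad\gamma=(5,6,7),\qquad\alpha=(0,2,0).$$
Condition (A) holds, and (1) follows from $2/5+4/7<1$. The prices are:

| $C$ | $\emptyset$ | $\{1\}$ | $\{3\}$ | $\{1,3\}$ | $\{2\}$ | $\{1,2\}$ | $\{2,3\}$ | $I$ |
|---|---|---|---|---|---|---|---|---|
| $g(C)$ | $2$ | $4$ | $6$ | $8$ | $14/3$ | $16/3$ | $6$ | $20/3$ |

The only nonempty set whose members all receive at least their principal is $\{1,3\}$, and investor 2 gains by joining it. So $\emptyset$ is the unique pure equilibrium, with payouts $(2,12,4)$. At $x=(1,\frac34,\frac12)$ we have $(G_1,G_2,G_3)=(6,6,7)$. This is an equilibrium by (3), with payouts $(\frac{12}5,12,4)$. Hence no optimum is pure.

A *correlated equilibrium* [Aum74] is a distribution on pure profiles such that no investor, told only their own move, gains by changing it. Consider the distributions $\mu=(\frac13,\frac23,0)$ and $\nu=(\frac19,\frac29,\frac23)$ on $(\emptyset,\{1,3\},I)$. Under either one, investor 2, when told to cash out, would obtain expected price exactly $6$ by converting. Under $\nu$, investor 3, when told to convert, obtains expected price exactly $7$. Every other recommendation is a best response in each profile where it occurs. Both distributions are therefore correlated equilibria.

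Investor 3 receives more than the principal only at $\{1,3\}$, and investor 2 only at $I$. A distribution as good as $\mu$ for investor 3 and as good as $\nu$ for investor 2 would need mass at least $2/3$ on each of these profiles. So there is no optimum correlated equilibrium.

## 5 Special Case: Pure Optima

We now identify when randomization is unnecessary. Assume (A) and $W>0$. For $t\ge0$, put
$$C_t=\{k:\gamma_k\le t\},\qquad\Phi(t)=h_t(C_t).$$
The function $\Phi$ is piecewise affine and right-continuous. Its jumps are sums of terms $p_k-\gamma_k\alpha_k\ge0$, so it is upper semicontinuous. It is positive at $0$ and negative for all large $t$. We can therefore define
$$t^*=\max\{t\ge0:\Phi(t)\ge0\},\qquad C^*=C_{t^*}.$$
Right-continuity gives $\Phi(t^*)=0$, so $g(C^*)=t^*$.

**Lemma 2.** *Assume (A), (B) and $W>0$, and let $t\ge0$. Suppose that $C$ contains every $k$ with $\gamma_k<t$, that $g(C)\ge t$, and that $g(C)\ge\gamma_k$ for all $k\in C$. Then $t\le t^*$.*

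*Proof.* Let $v=g(C)$. Obtain $D$ from $C$ by deleting every $k$ with $r_k=\gamma_k>t$. Each deleted investor has $r_k\le v$. Hence $h_v(D)\ge h_v(C)=0$.

Let $\tau=\max(\{t\}\cup\{\gamma_k:k\in D\})$. Then $D\subseteq C_\tau$, and $h_\tau(D)\ge0$ because $\tau\le v$. We claim that $r_j\ge\tau$ for every $j\notin D$.

- If $\tau=t$, then $j\notin D$ implies $\gamma_j\ge t$, and (A) gives the claim.
- If $\tau>t$, then $\tau=\gamma_i$ for some $i\in D$. This investor was not deleted, so $\gamma_i<r_i$, and (4) gives the claim.

Adding the members of $C_\tau\setminus D$ therefore does not decrease $h_\tau$. Thus $\Phi(\tau)\ge0$, and $t\le\tau\le t^*$. ∎

A pure profile is a *strong equilibrium* if no nonempty coalition has a joint pure deviation that strictly benefits all its members.

**Theorem 3.** *Every Liquidity Event game satisfying (A) and (B) has a pure equilibrium that is optimum among all equilibria. It can be computed with $O(n\log n)$ arithmetic operations and comparisons. If $W>0$, then $C^*$ is such an equilibrium, and it is strong.*

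*Proof.* By Theorem 1 we may assume $W>0$. At $C^*$, investor $i$ receives $p_i\max(1,t^*/\gamma_i)$.

Suppose a nonempty coalition deviates, producing the profile $C$, and all its members strictly gain. Each member $i$ must then convert, with $g(C)>\max(t^*,\gamma_i)$. It follows that $C\supseteq C^*$ and that $g(C)>\gamma_k$ for all $k\in C$. Choose $t\in(t^*,g(C)]$ so that no $\gamma_k$ lies in $(t^*,t)$. Lemma 2 gives $t\le t^*$, a contradiction. So $C^*$ is strong, and in particular is an equilibrium.

Next let $x$ be any equilibrium. Put $t=G(x)$ and
$$v=\max(\{t\}\cup\{\gamma_k:x_k>0\}).$$
Some set $C$ with $\Pr(X=C)>0$ has $g(C)\ge v$. If $v=t$, this holds because $t$ is the mean of $g(X)$. If $v=\gamma_i$ with $x_i>0$, it holds because $G_i(x)\ge\gamma_i$, and every possible value of $X\cup\{i\}$ is a possible value of $X$. By Theorem 2, $C$ contains every $k$ with $\gamma_k<t$. Lemma 2 now gives $G(x)\le t^*=g(C^*)$, so $C^*$ is optimum by (5).

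Finally, if $g(C_{\gamma_k})\ge\gamma_k$, then $\gamma_k\le t^*$ and $C_{\gamma_k}\subseteq C^*$. If $C^*$ is nonempty, it is itself such a set: take $k\in C^*$ with $\gamma_k$ greatest. So $C^*$ is the largest set $C_{\gamma_k}$ passing this test, or $\emptyset$ if none passes. After sorting the $\gamma_k$, running sums of the $p_k$ and $\alpha_k$ carry out all the tests in $O(n)$ operations. ∎

Besides the uniform SAFE cases, Theorem 3 covers all games with $\max_i\gamma_i\le\min_jr_j$. This class has nonempty interior in the parameter space, whereas each of the two cases in [vdM21] is defined by $n$ equations.

We next show that neither condition can be weakened as a condition on types. A *menu* is a set $\mathcal M\subseteq(0,\infty)\times(0,\infty]$ of types $(\gamma,r)$. A *game over $\mathcal M$* is a Liquidity Event game all of whose contracts have types in $\mathcal M$. Types may be repeated, and $n$, $\beta$, $V$ and the principals are arbitrary subject to (1). Conditions (A) and (B) apply to a menu by letting $i,j$ range over its types.

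**Theorem 4.** *Let $\mathcal M$ be a menu.*

1. *Every game over $\mathcal M$ has an optimum equilibrium if and only if $\mathcal M$ satisfies (A).*
2. *Every game over $\mathcal M$ has a pure equilibrium if and only if $\mathcal M$ satisfies (B).*
3. *Every game over $\mathcal M$ has a pure equilibrium that is optimum if and only if $\mathcal M$ satisfies (A) and (B). The same conditions are necessary and sufficient for every game over $\mathcal M$ to have a best pure equilibrium.*

*Proof.* Sufficiency in parts 1 and 3 is given by Theorems 2 and 3. The following three steps prove everything else.

*Condition (B) gives a pure equilibrium.* We may assume $W>0$. Let $D=\{k:r_k<\gamma_k\}$. If $D$ is empty, use Theorem 3. Otherwise let $\ell=\min_{k\in D}\gamma_k$. Applying (B) with $i$ an investor attaining this minimum gives $\min(\gamma_j,r_j)\le\ell$ for all $j$. That is,
$$\gamma_j\le\ell\ \text{ for }j\notin D,\qquad r_j\le\ell\ \text{ for }j\in D.\tag{7}$$
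The game on $I\setminus D$ with value $V-p(D)$ has the same $W$, and satisfies (1), (A) and (B). Let $C^*$ be its equilibrium from Theorem 3, taking $C^*=\emptyset$ if $D=I$.

If $g(C^*)\le\ell$, then $h_{\gamma_j}(C^*\cup\{j\})<0$ for every $j\in D$. So $C^*$ is an equilibrium of the full game.

If $g(C^*)>\ell$, then $C^*=I\setminus D$ by (7). Start with $C=C^*$ and examine the members $j$ of $D$ in nondecreasing order of $\gamma_j$. Add $j$ to $C$ exactly when $g(C\cup\{j\})\ge\gamma_j$. By (7) and the order of examination, $g(C)\ge\gamma_k$ for all $k\in C$ at every stage. If $j$ is rejected, then $h_{\gamma_j}(C\cup\{j\})<0$ at that stage. Every $k$ added later has $r_k\le\ell\le\gamma_j$, so this inequality persists. The final set is an equilibrium.

*If (A) fails, some game has neither an optimum nor a best pure equilibrium.* Take two investors of a type with $r<\gamma$, each with principal $1$. Put $\delta=\gamma/r-1>0$ and $\beta=1$, and choose $V$ so that $W=\gamma+3\delta/2$. Condition (1) holds because $1/\gamma<1/r$. We have
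$$h_\gamma(\{1\})=h_\gamma(\{2\})=\delta/2,\qquad h_\gamma(\{1,2\})=-\delta/2 .$$
So $\{1\}$ and $\{2\}$ are equilibria, and each pays its converter more than $1$. An equilibrium paying both investors more than $1$ would need $x_1=x_2=1$. But $\{1,2\}$ is not an equilibrium.

*If (B) fails, some game has no pure equilibrium.* Take two investors $i,j$ whose types violate (B). Let $\sigma\in\{1,-1\}$ be the sign of $r_i-\gamma_i$. Then $\gamma_j-\gamma_i$ and $r_j-\gamma_i$ both have sign $-\sigma$. Choose $v>0$ such that $\gamma_j$ lies strictly between $v$ and $\gamma_i$. For small $\varepsilon>0$, put
$$\beta=1,\quad p_i=\frac{\gamma_i-v}{1-\gamma_i/r_i}>0,\quad p_j=\varepsilon,\quad e=\varepsilon\Bigl(1-\frac{\gamma_i}{r_j}\Bigr),\quad W=v-\frac e2 .$$
For small $\varepsilon$ we have $W>0$. Condition (1) also holds, since $p_i/\gamma_i-\alpha_i=1-v/\gamma_i<1$ and $p_j/\gamma_j-\alpha_j\to0$. By (2),
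$$h_{\gamma_i}(\{i\})=-e/2,\qquad h_{\gamma_i}(\{i,j\})=e/2,$$
and these have signs $\sigma$ and $-\sigma$ respectively.

As $\varepsilon\to0$, we have $g(\{j\})\to v$ and $g(\{i,j\})\to\gamma_i$. So for small $\varepsilon$, the differences $g(\{j\})-\gamma_j$ and $g(\{i,j\})-\gamma_j$ have signs $-\sigma$ and $\sigma$. One investor therefore strictly prefers to match the other's move, while the other strictly prefers not to match. No pure profile is an equilibrium. ∎

## 6 Special Case: Two Kinds of SAFE with a Common Capitalization

Suppose now that $I$ is partitioned into a set $Z$ of investors with $r_i=\gamma_i$ and a set $P$ of investors with $\alpha_i=0$. In the notation of Section 3, every $\lambda_i$ is $0$ or $1$. Condition (A) holds, but Example 1 shows that the optimum may have to be mixed. It can still be computed exactly.

**Theorem 5.** *Consider Liquidity Event games with rational parameters in which every investor has $r_i=\gamma_i$ or $\alpha_i=0$. An optimum equilibrium with rational probabilities exists and can be computed in polynomial time.*

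*Proof.* Again assume $W>0$. For a profile $x$, write
$$X_Z=X\cap Z,\qquad w=\sum_{j\in P}p_jx_j,\qquad H(x)=\frac1{\mathbb E[1/f(X_Z)]}.$$
Since $f(X)=f(X_Z)$ is independent of the moves in $P$, for every $t\ge0$ we have
$$G(x)-t=\mathbb E\,\frac{w+h_t(X_Z)}{f(X_Z)} .\tag{8}$$
For $i\in Z$, the same identity holds with $G_i(x)$ in place of $G(x)$ and $X_Z\cup\{i\}$ in place of $X_Z$.

For $j\in P$ we have $G_j(x)=G(x)+(1-x_j)p_j/H(x)$. Consequently, (3) holds for $j$ exactly when $x_j=y_j(G(x),H(x))$, where
$$y_j(t,H)=\Bigl(1-\frac{H(\gamma_j-t)^+}{p_j}\Bigr)^+ .$$
Let $Z_{<t}$ and $Z_{\le t}$ consist of the $i\in Z$ with $\gamma_i<t$ and $\gamma_i\le t$, respectively. Define
$$\Gamma=\{(t,H):t\ge0,\ f(Z_{<t})\le H\le f(Z_{\le t})\},$$
$$\Psi(t,H)=h_t(Z_{<t})+\sum_{j\in P}p_jy_j(t,H).$$
We claim that $t=G(x)$ for some equilibrium $x$ if and only if $\Psi$ has a zero $(t,H)\in\Gamma$.

Let $x$ be an equilibrium and $t=G(x)$. By Theorem 2, $Z_{<t}\subseteq X_Z$ with probability one. Suppose some $i\in Z$ has $x_i>0$ and $\gamma_i>t$, and choose one with $\gamma_i$ greatest. As $G_i(x)\ge\gamma_i$, some possible value $C$ of $X_Z\cup\{i\}$ has $w+h_{\gamma_i}(C)\ge0$. All members $k$ of $C$ have $r_k=\gamma_k\le\gamma_i$, so
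$$w+h_t(Z_{<t})>w+h_{\gamma_i}(Z_{<t})\ge w+h_{\gamma_i}(C)\ge0 .$$
Also $h_t(X_Z)\ge h_t(Z_{<t})$ with probability one. Then (8) gives $G(x)>t$, a contradiction.

Hence $Z_{<t}\subseteq X_Z\subseteq Z_{\le t}$ with probability one, and $(t,H(x))\in\Gamma$. Members of $Z$ with $\gamma_i=t$ contribute nothing to $h_t$. The numerator in (8) is therefore the constant $\Psi(t,H(x))$, which must be zero.

Conversely, let $(t,H)\in\Gamma$ be a zero of $\Psi$. Set $x_j=y_j(t,H)$ on $P$, $x_i=1$ on $Z_{<t}$, and $x_i=0$ on $Z\setminus Z_{\le t}$. Start the remaining probabilities at $0$ and raise them to $1$, one at a time, stopping when $\mathbb E[1/f(X_Z)]=1/H$. The definition of $\Gamma$ ensures that this value is reached.

Now $w+h_t(X_Z)=0$ with probability one. Thus $G(x)=t$ and $H(x)=H$, so (3) holds on $P$. For $i\in Z_{\le t}$ we have $G_i(x)=t$, so (3) holds for these investors too. For $i\in Z$ with $\gamma_i>t$,
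$$w+h_{\gamma_i}(X_Z\cup\{i\})=w+h_{\gamma_i}(X_Z)<0,$$
and hence $G_i(x)<\gamma_i$. So $x$ is an equilibrium, proving the claim.

By Theorem 2, a zero of $\Psi$ in $\Gamma$ with greatest $t$ exists and yields an optimum. The set $\Gamma$ is a staircase of at most $2n+1$ closed horizontal or vertical segments, one of them unbounded. We have
$$h_t(Z_{<t})=W-\beta t-\sum_{i\in Z}\alpha_i(t-\gamma_i)^+.$$
So on each segment, $\Psi$ is continuous and piecewise affine in the free coordinate, with at most $2n$ breakpoints. The required zero is found by examining $O(n^2)$ affine pieces, whose endpoints and coefficients have polynomial bit length.

In recovering $x$, at most one member of $Z$ randomizes, and its probability solves one linear equation. All the probabilities are therefore rational and computable in polynomial time. ∎

## 7 Mixed SAFE Types as Written

Section 6 applies to SAFEs that share one definition of capitalization. The capped Pre-Money and Post-Money SAFEs, as written, use different definitions. We follow the reading of [vdM21, Section 7]. Given $s$ common shares, a converting Pre-Money SAFE receives $sp_i/c_i$ shares. A converting Post-Money SAFE receives the fraction $p_j/c_j$ of all shares after conversion. These fractions must sum to less than $1$.

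Let $A$ and $B$ be the sets of converting Pre-Money and Post-Money investors. Write $a(D)=\sum_{k\in D}p_k/c_k$ and $N=(W+p(A\cup B))^+$. Cashouts are as before, and the converters receive
$$U_i=\frac{p_i}{c_i}\cdot\frac{1-a(B)}{1+a(A)}\,N\quad(i\in A),\qquad U_j=\frac{p_j}{c_j}\,N\quad(j\in B).\tag{9}$$
It is shown in [vdM21] that such games may lack a pure equilibrium. Mixed strategies do not restore an optimum either.

**Example 2.** Let investor 0 hold a Post-Money SAFE with $p_0=1$ and $c_0=2$. Let investors 1 and 2 hold Pre-Money SAFEs, each with principal $2$ and cap $4$, and let $V=15$.

Investor 0 receives at least $11/2$ by converting, and so converts in every equilibrium. If exactly one of the others converts, that investor receives $13/6>2$. If both do, each receives $15/8<2$. Thus each of investors 1 and 2 receives more than $2$ in some equilibrium. For both to do so, both would have to convert with probability one, which is not an equilibrium. There is no optimum.

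It is also hard to tell whether a pure equilibrium exists.

**Theorem 6.** *For games with payouts (9) and rational parameters written in binary, deciding whether a pure equilibrium exists is NP-complete, and deciding whether a best pure equilibrium exists is NP-hard. Both statements hold when there is one Post-Money SAFE and all Pre-Money SAFEs have the same cap.*

*Proof.* The first problem is in NP, since a profile can be checked against its $n$ unilateral deviations.

We reduce from Subset Sum, which is NP-complete [Kar72]. The input consists of positive integers $p_1,\dots,p_m$ and an integer $T$ with $0<T<c$, where $c=\sum_{i=1}^mp_i$. The question is whether some subset sums to $T$.

Give investor $i\in\{1,\dots,m\}$ a Pre-Money SAFE with principal $p_i$ and cap $c$. Give investor 0 a Post-Money SAFE with $p_0=c+T-\frac14$ and $c_0=2p_0$. Choose $V$ so that $W=c+\frac14$.

Investor 0's gain from converting rather than cashing out is
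$$\tfrac12\bigl(W+p_0+p(A)\bigr)-p_0=\tfrac12\bigl(p(A)-T+\tfrac12\bigr).$$
As $p(A)$ is an integer, this investor strictly prefers to convert if $p(A)\ge T$, and strictly prefers to cash out otherwise. By (9), a member $i$ of $A$ receives
$$p_i\,\frac{c+\frac14+p(A)}{c+p(A)}\ \text{ if 0 cashes out},\qquad p_i\,\frac{2c+T+p(A)}{2c+2p(A)}\ \text{ if 0 converts}.$$
The first amount always exceeds $p_i$. The second is at least $p_i$ exactly when $p(A)\le T$, with equality when $p(A)=T$.

If investor 0 cashed out in a pure equilibrium, all the others would convert. Then $p(A)=c>T$, and investor 0 would deviate. So investor 0 converts in every pure equilibrium, and $p(A)\ge T$. In particular $A$ is nonempty, so also $p(A)\le T$.

Conversely, suppose that $p(A)=T$ and investor 0 converts. Investor 0 is playing a best response, the members of $A$ are indifferent, and any further converter would lose. This is an equilibrium.

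The pure equilibria thus correspond to the solutions of the Subset Sum instance. They all pay $p_0+\frac14$ to investor 0 and $p_i$ to each other investor $i$. So if any exists, it is a best pure equilibrium. ∎

Theorem 5 suggests a remedy. If both kinds of SAFE use the capitalization that counts converted Post-Money shares and omits converted Pre-Money shares, an optimum always exists and can be computed in polynomial time. This amendment changes no payout when only one kind has been issued.

## 8 Related Work and Open Problems

The closest work is [vdM21], and we know of no later strengthening of its results. The model, condition (A), the comparison of pure equilibria by their prices, and the use of threshold sets all come from that paper. The counterexamples in Theorem 4 extend its numerical examples of conflict and of cycling best responses to every type or pair of types violating our conditions. Its algorithm for the Post-Money case is quadratic in $n$, and its algorithm for the Pre-Money case already uses $O(n\log n)$ operations.

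When all $\alpha_i$ vanish and $W>0$, the game is supermodular with positive spillovers. The optimality of its largest equilibrium then belongs to the theory of Milgrom and Roberts [MR90]. That theory does not give Theorem 2: supermodular games have pure equilibria, while games satisfying (A) need not. Strategic exercise by holders of warrants and convertible bonds has been studied in other models, including competitive markets [Con84] and markets with large traders [LT06].

The last step of Lemma 1 is the classical single-crossing argument for the exponential kernel; see Karlin [Kar68]. The formulation of Theorem 4 follows the approach of Harks and Klimm [HK12], who characterize the sets of continuous cost functions that guarantee pure equilibria in weighted congestion games. Building an equilibrium by inserting players one at a time is also familiar from congestion games [Mil96].

Two questions remain open. First, Theorem 2 gives existence for all games satisfying (A), but our polynomial time algorithms cover only the classes of Theorems 3 and 5. We do not know the complexity of computing or approximating the optimum in general. Second, Theorem 2 assumes that investors maximize expected payout. We do not know how far it extends to risk-averse investors.
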